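# Planar capacitated arc routing with bounded demands: a $2^{O(n^{5/6}\log n)}$ algorithm and a matching conditional lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact algorithms for the *capacitated arc routing problem* (CARP) try to benefit from the structure of road networks. We ask how much planarity can help in the worst case. We show that, on an undirected planar graph with $n$ edges and positive integer demands totalling $O(n)$, the CARP can be solved in $2^{O(n^{5/6}\log n)}$ time, whatever the vehicle capacity. We also show that, even for unit demands, the exponent $5/6$ cannot be replaced by a smaller constant unless the Satisfiability Hypothesis fails, that is, unless 3-SAT with $m$ clauses can be solved in $2^{O(m^{1-\varepsilon})}$ time for some $\varepsilon>0$.

*Keywords:* Arc routing; Planar graphs; Exact algorithms; Computational complexity

## 1. Introduction

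Refuse collection, gritting and street sweeping all call for vehicles that serve the streets of a network rather than its junctions. The basic model is the *capacitated arc routing problem* (CARP) of Golden and Wong [1]. An instance consists of a connected undirected graph $G=(V,E)$ with edge costs $c_e>0$, a depot $s$, a set $E_R$ of *required* edges with positive integer demands $q_e$, and a capacity $Q$. A *route* is a closed walk through $s$ that services some of the required edges it traverses, with total demand at most $Q$. One seeks a cheapest set of routes, any number being allowed, that services each required edge once.

Letchford and Oukil [2] argued that exact algorithms should work on the road network itself, since passing to a complete graph discards its structure. They showed that this speeds up pricing. Their argument leaves open whether the structure makes the whole problem provably easier, and by how much. We settle this for planar graphs and bounded demands, under a complexity assumption.

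There are two natural guesses. Planarity might reduce the exponent of the running time from $n$ to about $\sqrt n$, as it does for the travelling salesman problem (TSP). Or it might not help, since many vehicles with different loads can pass through each vertex of a separator. The answer lies strictly between the two.

1. On planar graphs with $n$ edges and total demand $O(n)$, the CARP can be solved in $2^{O(n^{5/6}\log n)}$ time for every $Q$ (Theorem 1).
2. A $2^{O(n^{5/6-\varepsilon})}$ algorithm for planar graphs with unit demands would solve 3-SAT with $m$ clauses in $2^{O(m^{1-\varepsilon})}$ time (Theorem 2).

Some restriction on the demands is natural, because the CARP on a star already contains bin packing.

Section 2 reviews earlier work. Section 3 gives the algorithm. Section 4 constructs instances whose optimal routes are forced, and Section 5 turns them into a reduction from 3-SAT. Section 6 contains concluding remarks.

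We write $n=|E|$, $D$ for the total demand, $N=n+D$ and $z^+=\max\{z,0\}$. We assume that $q_e\le Q\le D$. The *load* of a walk is the demand that it services, and *deadheading* is traversal without service. Running times omit a factor polynomial in the bit length of the costs.

## 2. Existing exact approaches

### 2.1. Methods for general graphs

The leading practical methods use column generation, either after a transformation to the capacitated vehicle routing problem (CVRP) [3] or on the sparse graph [2,4]. They come with no subexponential guarantee. For the CVRP with $k$ customers and arbitrary binary data, Mai [5] recently obtained a running time of $2^k$ times a polynomial.

### 2.2. Separator methods

Lipton and Tarjan [6] showed that every planar graph on $\nu$ vertices can be split into two parts, each with at most $2\nu/3$ vertices, by deleting $O(\sqrt\nu)$ vertices. Such separators lead to a $2^{O(\sqrt n)}$ algorithm for the planar TSP [7]. Klein and Marx [8] treated the TSP on a subset of the vertices by overlaying an unknown optimal tour with a known one. We borrow this idea in Section 3.2.

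With capacities, the closest result is that of Becker et al. [9], who solve the CVRP in $n^{O(wQ)}$ time on graphs of treewidth $w$; see also Döring et al. [10]. On planar graphs this gives $n^{O(Q\sqrt n)}$, which is useless once $Q\ge\sqrt n$. We know of no earlier bound of the form $2^{O(n^{1-\varepsilon})}$ for the planar CARP or CVRP with unrestricted capacity, even for unit demands.

### 2.3. Hardness assumptions

Lower bounds of our kind used to rest on the Exponential Time Hypothesis, whose refutation was announced in 2026 [11]. We use the older and weaker *Satisfiability Hypothesis* of Stearns and Hunt [12]; see also [13]. It states that, for every $\varepsilon>0$, 3-SAT with $m$ clauses cannot be solved in $2^{O(m^{1-\varepsilon})}$ time. The announced algorithms do not save a fixed power in the exponent [14], so they do not contradict it.

## 3. An exact algorithm for planar graphs

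We give one algorithm for small $Q$ and another for large $Q$. Both use the fact that an optimal route traverses no edge more than twice, since otherwise two deadheading traversals could be deleted (cf. the appendix of [2]).

### 3.1. Small capacities

This case is essentially the dynamic program of [9]. Form a digraph with a node $(v,q)$ for each $v\in V$ and $0\le q\le Q$; these are the states of the pricing routine in [2]. Each edge $e=\{u,v\}$ gives, in both directions, deadheading arcs $(u,q)\to(v,q)$ and, if it is required, service arcs $(u,q)\to(v,q+q_e)$. All have cost $c_e$. Add return arcs $(s,q)\to(s,0)$ of cost zero.

Every cycle containing a service arc contains a return arc. The CARP is therefore equivalent to finding a cheapest integer circulation that sends exactly one unit over the service arcs of each required edge. No arc needs more than $2n$ units.

Recursive use of separators orders $E$ so that, for every prefix, only $O(\sqrt n)$ vertices meet edges both inside and outside it. Process the edges in this order, and the return arcs last. As the state, record the flow imbalance at $(v,q)$ for all $q$ and for $v$ equal to $s$ or to one of these vertices. This takes $N^{O(Q\sqrt n)}$ time.

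### 3.2. Uncrossing the routes

Fix a plane drawing of $G$, and thicken its vertices into discs and its edges into strips. The outline of a thickened spanning tree crosses the strip of each non-tree edge twice. Push a narrow finger of this outline across the strip of each tree edge. The result is a simple closed curve $\gamma$ that avoids the discs and crosses every strip twice. The order in which $\gamma$ first crosses the required edges is the *reference order*.

Given a solution, call two required edges *neighbours* if they are consecutive in the reference order or are serviced consecutively by one route.

**Lemma 1.** *There are an optimal solution and an ordering of $E_R$ such that every prefix of the ordering separates $O(N/\sqrt Q)$ pairs of neighbours.*

**Proof.** Two routes of total load at most $Q$ can be concatenated at no cost. So some optimal solution has $K\le 2D/Q+1\le 3D/Q$ routes. Draw its traversals of each edge as disjoint *strands* in the strip. There are at most $2Kn$ strands. Mark each servicing strand where $\gamma$ first crosses it.

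Consider all families of $K$ curves in general position with these properties: they start and end in the depot disc, they use every strand once, they otherwise stay in the discs, and each has load at most $Q$. Every such family is an optimal solution. Choose one with the fewest crossings.

No curve crosses itself, since reversing the loop would remove the crossing. Now let $A$ and $B$ be two of the curves. At a crossing $P$, let $d(P)$ be the load of $A$ up to $P$ minus the load of $B$ up to $P$. Suppose that $d(P)=d(P')$ for two crossings. Then the parts of $A$ and $B$ between $P$ and $P'$ have equal loads. Exchanging these parts preserves both loads and removes two crossings, a contradiction. Hence $A$ and $B$ cross at most $2Q+1$ times.

The curves and $\gamma$ thus form a plane graph of maximum degree four with
$$\nu=O(K^2Q+Kn)=O(N^2/Q)$$
vertices. Order its vertices recursively: first one side of a separator, then the separator, then the other side. Every prefix is left by $O(\sqrt\nu)$ edges, because the separator sizes decrease geometrically (cf. [15]). The pairs of neighbours are joined by edge-disjoint paths between their marks. So the induced order on the marks is as required. □

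### 3.3. Large capacities

Let $\kappa=O(N/\sqrt Q)$ be the bound in Lemma 1. A *label* of $e\in E_R$ specifies a direction of service, a predecessor and a successor in $E_R\cup\{s\}$, and the load after service, which is at most $Q$.

A labelling is *consistent* if predecessors and successors agree, and the load of each $e$ exceeds that of its predecessor by $q_e$, the depot having load zero. Loads increase strictly, so a consistent labelling contains no subtours. It defines feasible routes when consecutive services are joined by shortest paths.

A *state* consists of a set $U\subseteq E_R$, together with the labels of those members of $U$ that have a predecessor or successor in $E_R\setminus U$. We keep only states that store at most $\kappa$ labels and in which $U$ separates at most $\kappa$ consecutive pairs of the reference order. There are $N^{O(\kappa)}$ of them.

A transition adds one edge $e$ to $U$ and chooses its label. It checks that every member of $U$ named by $e$ is stored and names $e$ in return, that the converse holds, and that the loads agree. It pays $c_e$ and the shortest-path costs of the connections from $e$ to $U\cup\{s\}$.

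Every path from $\emptyset$ to $E_R$ yields a consistent labelling of the same cost. By Lemma 1, some such path yields an optimal solution. Running the better of our two algorithms gives the following result.

**Theorem 1.** *On planar graphs, the CARP can be solved in time*
$$N^{O(\min\{Q\sqrt n,\;N/\sqrt Q\})}\le 2^{O(n^{1/6}N^{2/3}\log N)}.$$
*If the total demand is $O(n)$, this is $2^{O(n^{5/6}\log n)}$.*

The inequality holds because $\min\{a,b\}\le a^{1/3}b^{2/3}$.

## 4. A family of rigid instances

For unit demands, the two bounds meet at $Q\approx n^{1/3}$. A hard instance must have about $n^{2/3}$ vehicles, and typical pairs of routes must cross about $Q$ times. We build such instances with $n\approx r^6$, where $r$ is a large power of two. Put $\Lambda=3\log_2 r+6$.

*Red* vehicles will wind round a cylinder, while *blue* vehicles run up and down it. This section constructs a plane *skeleton* in which all routes are forced. We describe it as a digraph, but the CARP instance is undirected.

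The routes follow arithmetic progressions and are forced by convexity, an idea familiar from distance preservers [16]. The combs below are a sparse form of the standard grid representation of Monge matrices.

### 4.1. Resolvers

A *comb* is specified by a finite set of integer pairs $(h,\eta)$, called *taps*. For each value $\eta$ that occurs, it has a horizontal *line* $\eta$, directed to the right from an *inlet*. Lines with larger numbers are higher.

The taps are placed from left to right in lexicographic order, and each line ends at its last tap. Tap $(h,\eta)$ is a downward path. It starts on line $\eta$, meets every lower line that is still running, and ends at its own *outlet* below all lines.

Arcs of lines have weight zero. An arc of tap $(h,\eta)$ from line $y$ to line $y^*$ has weight $-h(y-y^*)$. The last arc of the tap, from line $y$ to the outlet, has weight $-hy$.

Consider a path from inlet $y$ to outlet $(h,\eta)$. Its weight is $-hy+\sum(h-h_t)d_t$, where it descends by $d_t$ on a tap with first coordinate $h_t<h$. The taps $(h,\eta')$ with $\eta'\le\eta$ meet no line above $\eta$, so $\sum d_t\ge(y-\eta)^+$. Hence
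$$\text{weight}\ \ge\ -hy+(y-\eta)^+. \tag{1}$$
If $y=\eta$, equality holds only for the *direct* path, which follows line $y$ and then tap $(h,y)$.

Now let $W$ be a finite set of integer pairs $(y,y')$, called *wires*. Write $y'=hr+\ell$ with $0\le\ell<r$. The *resolver* of $W$ has three parts.

1. The *distributor* is the comb with taps $(h,y)$. Its inlets are those of the resolver.
2. Its outlet $(h,y)$ continues as a *trunk*. A binary tree then splits the trunk into one *private arc* $(h,y,\ell)$ for each wire, in increasing order of $\ell$.
3. For each $h$ there is a *collector*. Take the comb with taps $(-y,-\ell)$, rotate it by a half turn and reverse its arcs. The private arcs $(h,y,\ell)$ enter it from above, in lexicographic order. Its line $\ell$ ends at outlet $hr+\ell$ of the resolver.

Multiply the distributor weights by $2r$ and the collector weights by $2$. Add weight $y^2-(2r-1)y$ at inlet $y$, weight $(2r-1)\eta-\ell$ on private arc $(h,\eta,\ell)$, and weight $y'^2+\ell'$ at outlet $y'=hr+\ell'$.

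**Lemma 2.** *Every directed path from inlet $y$ to outlet $y'$ of a resolver has weight at least $(y'-y)^2$. Equality holds exactly for the direct path through the private arc of the wire $(y,y')$.*

**Proof.** Let the path use private arc $(h,\eta,\ell)$, and let $y'=hr+\ell'$. By (1), its unscaled weight in the collector is at least $-\eta\ell'+(\ell-\ell')^+$. Its total weight is therefore at least
$$(y'-y)^2+2r(y-\eta)^+ +(2r-1-2\ell')(\eta-y)+|\ell-\ell'|.$$
Since $0\le\ell'<r$, this is at least $(y'-y)^2+|y-\eta|+|\ell-\ell'|$. The equality case follows from that of (1). □

### 4.2. Red and blue lanes

A *red lane* is given by an even step $v$ with $r^2+r\le v\le 2r^2$, and by $y_0$ with $-5r^3-v\le y_0<-5r^3$. It is the sequence $y_0,y_0+v,\dots$, stopped at the first term that is at least $5r^3$. Its *class* is $v$.

The *red network* is a single resolver, whose wires are the pairs of consecutive terms. Outlet $y$ is joined to inlet $y$ whenever both exist. Each private arc $(h,\eta,\ell)$ belongs to just one lane. We call it a *branch* of that lane, with *index* $\ell$.

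A *blue lane* is given by integers $x_0,a,b$ with $-3r^2\le x_0<3r^2$, $|a|<r$ and $1\le b\le 2r$. It is the sequence $x_j=x_0+ja$ for $0\le j\le r$. Its class is $(b,a)$.

The *blue network* consists of resolvers $0,\dots,r-1$ in series, where resolver $j$ has the wires $(x_j,x_{j+1})$. Each private arc is shared by $2r$ lanes. We replace it by $2r$ parallel branches, one for each lane. They are ordered by increasing $b$ if $j$ is even, and by decreasing $b$ if $j$ is odd. A binary tree leads into them and another reunites them.

Lanes that differ only in having $b=2k-1$ and $b=2k$ are *twins*. The trees are chosen so that twins separate last and reunite first, and so share a *twin arc* at each end of their branches.

Every lane also has its own *start arc* from the depot $s$ and its own *end arc* to a further vertex $\tau$. The start arcs leading to one inlet are merged by a binary tree, in the order opposite to that of the lanes' first branches. End arcs are treated likewise. We identify each lane with the $s$–$\tau$ path that uses the direct paths of its wires and its own branches. Every class contains an even number of lanes.

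### 4.3. The layout

We draw both networks on a cylinder. Its front is a rectangle with columns $j=0,\dots,r-1$ of unit width, and rows $i=-5r,\dots,5r+2$ numbered downwards. *Block* $(i,j)$ has number $h=ir+j$.

Horizontal *fences* bound each row and divide it into zones $Z_1,\dots,Z_6$ from top to bottom. Zone $Z_4$ contains $\Lambda$ further horizontal lines, called *barriers*. Fences and barriers lie only on the front.

*The red network.*

- The lines of the distributor run as a band through $Z_2$ of successive rows. They pass round the back from the right end of each row to the left end of the next.
- The taps $(h,\cdot)$ lie in block $h$. Their trunks descend through $Z_3$ and split at the top of $Z_4$.
- The branches cross the $\Lambda$ barriers and descend through $Z_5$ to collector $h$, which lies in $Z_6$.
- The lines of that collector run to the right margin of the block, descend, and join the top of the band in the next row. They arrive in time: as $v\ge r^2+r$, they are not tapped before block $h+r+1$.
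- Lines below $-5r^3$ begin at the left end of the first row. Lines from $5r^3$ upwards are never tapped, and run to the right end of the last row.

Each line stays in the band for $O(r)$ blocks, so the band always has $O(r^2)$ lines. On the front, we slant all red arcs strictly to the right, except for short vertical arcs across the barriers.

*The blue network.* Put $o_j=0$ for even $j$, and $o_j=j-1-r/4$ for odd $j$.

- Resolver $j$ occupies column $j$, with its distributor above the first row.
- Its trunks $(h,\cdot)$ descend to row $h+o_j$ and split into private arcs in $Z_1$.
- Each private arc splits into twin arcs in $Z_3$, and into branches at the top of $Z_4$. These reunite at the bottom of $Z_4$ and in $Z_5$.
- Collector $h$ lies in $Z_1$ of the next row. Its outlets descend below the last row, to the left of all later cells and trunks of the column.
- Except in the last column, they then climb back up the right side of the column and turn into the next distributor.

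Blue arcs are vertical in $Z_2$, $Z_4$ and $Z_6$, apart from the ballast items defined below. They meet red arcs only in these zones. We place $s$ above the cylinder and $\tau$ below it, where they can be joined to all start and end arcs without crossings.

*Cells.* For $0\le\alpha,\beta<r$, *cell* $(i,j,\alpha,\beta)$ consists of two objects in block $h=ir+j$, provided both exist:

- the red trunk $(h,\eta)$ with $\eta=(h-2r+\alpha)r+\beta$;
- the blue wire $\big((i-o_j)r+\alpha,\ (i-o_j)r+\beta\big)$ of resolver $j$.

Objects of both kinds occur from left to right in lexicographic order of $(\alpha,\beta)$. So we can draw the two objects of each cell together, in a narrow vertical band. In $Z_4$, the red branches of the cell start to the left of its blue branches and finish to their right, crossing each of them once. Trunks and wires without a partner are drawn alone.

A crossing of a red and a blue arc normally becomes a vertex of degree four. However, a red and a blue branch may cross exactly at a barrier. They then share the short vertical arc across it, which we call a *spin*. The spins will be chosen in Section 5, and the rest of this section holds for any choice.

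A block contains $O(r^2)$ red taps and vertical blue lines, each meeting $O(r^2)$ lines. It also contains $O(r^3)$ collector taps, each meeting at most $r$ lines, and $O(r^2)$ cells, each of size $O(r^2)$. The skeleton thus has $O(r^6)$ vertices. All except $s$ and $\tau$ have degree at most four.

**Lemma 3.** *On every maximal common subpath other than $s$ and $\tau$, two lanes cross: one joins the other from one side and leaves it on the other side.*

**Proof.** This is clear at spins, and at vertices of degree four, where lanes go straight on. Any other common subpath belongs to two lanes of one colour that have a common term $y$.

Between their previous and next branches, the lanes through $y$ form a plane tree, with the leaves on each side in the left-to-right order of those branches. Of two such lanes, the one with the larger step has the smaller previous term and the larger next term. Lanes with equal steps are blue, and their order is reversed from one column to the next. So the two orders are opposite. At the first and last terms they are opposite by construction. □

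### 4.4. Demands and costs

An *item of load $k$* is a path of $k$ required edges, each with unit demand. Each arc of the skeleton either carries one item for every lane using it, in parallel, or is a non-required edge called a *link*. The items are as follows.

- Each arc across a barrier, and each blue arc across a fence, carries items of load 1.
- Each blue branch contains two *ballast* items of load $b$. By default one is at each end. We may instead *open* one end, by moving both items to the other end. This is allowed for at most one of two twins at a given end, and the twin arc then continues vertically into the open branch.
- The start and end arcs of a red lane carry items of load $3\Lambda(2r^2+1-v)$.
- Let $B=O(r^2\Lambda)$ exceed the load of any two red lanes together. The start and end arcs of a blue lane carry items of load $B+\rho$, where $\rho\geq1$ is the lexicographic rank of its class.

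Let $Q=O(r^2\Lambda)$ exceed twice the load of any two lanes together. Match up the lanes within each class. For each matched pair, attach to $\tau$ a *loop*: an item with both ends at $\tau$, whose load is $Q$ minus the load of the two lanes. The loop inherits their colour and class. There are $O(r^4)$ loops, so the total demand is $O(r^6\Lambda)$.

In the *standard solution*, each route goes out along a lane, services the loop, and returns along the matched lane.

The costs use two potentials. For $u\ne s,\tau$, let
$$\psi(u)=(\text{horizontal coordinate of }u)+\frac r\Lambda\,(\text{number of barriers above }u).$$
A component of the graph of blue links crosses no barrier. Either it is a vertical segment, or it is disjoint from the red network and lies within two adjacent columns. On each component of the second kind, replace $\psi$ by one of its values there. Then:

- $\psi$ is constant along blue links;
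- $\psi$ increases strictly along red links, including those round the back;
- $\psi$ increases by exactly $r/\Lambda$ down each barrier item;
- $\psi$ changes by $O(1)$, which is less than $r/\Lambda$, along fence and ballast items.

The blue network is acyclic. It remains so when its barrier arcs are contracted, since each is the only blue arc leaving its tail. Let $\chi$ be a topological numbering of the contracted network. It increases strictly along blue links and is constant across barriers.

Each edge now receives a cost vector $(c^1,c^2,c^3,c^4)$, and total costs are compared lexicographically:

- $c^1$ is 1 on required edges;
- $c^2$ is the increase of $\psi$ on red links;
- $c^3$ is the increase of $\chi$ on blue links;
- $c^4$ is the resolver weight, always placed on a link that is used by every path through the original arc.

All other entries are zero. Only the order of the horizontal coordinates within a column matters. So, after scaling, the entries are polynomially bounded integers.

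### 4.5. Rigidity

**Proposition 1.** *The standard solution is optimal. In any optimal solution, once routes are cut at their visits to $s$, each route consists of a loop and two lanes, and each lane is used once.*

**Proof.** We minimise the four costs in turn. Each lower bound below is attained by the standard solution.

*Step 1.* Minimising $c^1$ means traversing each required edge once, so each item is traversed whole by one route. Let there be $K$ loops. There are $2K$ start items, and hence $K$ routes. The total demand is $KQ$, so every route is full.

A loop has load above $Q/2$, so each route has exactly one loop. The route inherits the colour and class of that loop. As there are $2K$ end items, each route has exactly two. It therefore consists of its loop and two *halves*, which we orient from $s$ to $\tau$.

A red route has no room for a blue start or end item. By counting, every start and end item lies on a route of its own colour.

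*Step 2.* Consider the part of a red half between its start and end items. Its $c^2$-cost is at least its increase in $\psi$, minus $r/\Lambda$ times its load. Summed over all red halves, this bound does not depend on the solution.

Equality forces red halves to traverse red links forwards, and to use no items in these parts except barrier items, traversed downwards. It also forces blue routes to avoid red links, and so to stay in the blue network. The red halves take as many barrier items as in the standard solution. So the blue halves also take the standard number of items in total.

*Step 3.* All directed blue paths from $s$ to a given vertex contain the same number of items. Indeed, the fences and barriers crossed depend only on the position of the vertex, and every branch has two ballast items. A blue half therefore has at least as many items as a blue lane, with equality only if it traverses all of them forwards. By Step 2, equality holds.

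Every item of the blue network, other than the barrier items, is thus traversed forwards by a blue half. As $\chi$ is constant across barriers, the signed increase of $\chi$ over the links of all blue halves is the same as in the standard solution. This quantity is a lower bound on $c^3$. Equality forces blue halves to traverse links forwards, and red halves to avoid blue links. Hence each half is a directed path in the network of its own colour.

*Step 4.* Every blue half has the same number of barrier and fence items. It also has one item of each of these kinds: start item, end item, and first and second ballast item of resolver $j$, for each $j$. Within each kind, the load is non-decreasing in the rank of the lane.

We use induction on $\rho$. Suppose that, in every kind, the routes of rank below $\rho$ have taken exactly the loads of the lanes of rank below $\rho$. The remaining items are at least as heavy as those of rank $\rho$. A route of rank $\rho$ has room for exactly two lanes of that rank, so it takes exactly their loads. Thus a half of class $(b,a)$ has start and end items of that class, and uses only branches with parameter $b$.

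*Step 5.* We use Lemma 2 and the inequality $z^2\ge 2az-a^2$. A blue half of class $(b,a)$ from inlet $x_0$ to outlet $x_r$ has $c^4$-cost at least $2a(x_r-x_0)-ra^2$. By Step 4, the sum of these bounds over the class is fixed. Equality holds only if the half uses direct paths with constant step $a$, that is, only if it is a lane.

Similarly, a red half of class $v$ that passes through lines $y_0,\dots,y_k$ has $c^4$-cost at least $2v(y_k-y_0)-kv^2$. Between its start and end items it has load $\Lambda k$.

For a red start or end item $e$, let $w_e$ be its load. Let $z_e\in[0,2r^2]$ be the distance of its line from $-5r^3$ or $5r^3$, respectively. Since a red route is full, its cost is at least a constant depending only on its loop, plus
$$\sum_e\big(v^2w_e/\Lambda+2vz_e\big), \tag{2}$$
where the sum is over its four start and end items.

Suppose that items $e,e'$ of classes $u<u'$ lie on routes of classes $v>v'$. Then $w_e-w_{e'}\ge3\Lambda$. Interchanging them lowers the total of the expressions (2) by
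$$(v-v')\big[(v+v')(w_e-w_{e'})/\Lambda+2(z_e-z_{e'})\big]\ge(v-v')(6r^2-4r^2)>0.$$
So this total is least exactly when every item lies on a route of its own class. Equality throughout then forces direct paths with constant step $v$, so each red half is a lane. Finally, each lane is used once because each start item is. □

## 5. The reduction

A *signed graph* has edges marked *equal* or *unequal*. A 0–1 labelling of its nodes *violates* an edge if the labels at its ends do not behave as marked. The *frustration* of the graph is the least number of edges that a labelling can violate. We show how to express the frustration of a signed graph of maximum degree three as the cost of a CARP instance.

### 5.1. Two tracks for each lane

We first select some *connections* between spins. They are of two types.

(i) A part of a lane between two consecutive items that are both on spins. This is an *equal* connection.

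(ii) A part of two twins, running from a spin on the last barrier of one cell to a spin on the first barrier of their next cell. The two branches containing these spins are opened at the ends that face each other. The connection is *equal* if the two branches belong to the same lane, and *unequal* otherwise.

Branches are opened only for this purpose. Let $F$ be the signed graph of spins and selected connections. A link used by only one lane is *active* if it lies on a selected connection.

We now build $G$. Thicken the vertices of the skeleton, other than $s$ and $\tau$, into discs, and its arcs into strips. Each strip contains a left and a right *track*.

- For a link, both tracks are edges with the cost vector of the link.
- For an arc with an even number of items, half of the items lie on each track.
- For an arc with one item, the item lies on one track and the other track is omitted.

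No other case occurs, because blue lanes travel with their twins outside the branches.

In each disc, and for each lane passing through it, join the two left tracks by a chord and the two right tracks by another. Coinciding chords are identified, and crossings of chords become vertices. On every arc used by only one lane, add a *rung* between the two sides at each end other than $s$ and $\tau$. A rung is *free* unless its arc is an active link. Chords and rungs are non-required, with $c^1=\dots=c^4=0$. The graph $G$ is planar and has $O(r^6\Lambda)$ edges.

For each lane, draw a *guide*: a curve that follows the lane between its two tracks and is straight inside each disc. Guides are not part of $G$. Give each edge a fifth and least significant cost $c^5$. It is zero on free rungs, and otherwise equals the number of crossings of the edge with guides.

**Proposition 2.** *In an optimal solution in $G$, the costs $c^1,\dots,c^4$ are those of the standard solution. The cost $c^5$ equals $C_0$ plus the frustration of $F$, where $C_0$ is twice the number of common subpaths in Lemma 3.*

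**Proof.** Every solution in $G$ projects to a solution in the skeleton with the same first four costs, and the standard solution lifts to $G$. By Proposition 1, an optimal solution has one half for each lane, and this half stays within the discs and strips of its lane.

By Lemma 3, on each common subpath the guide of the other lane enters this region on one side and leaves it on the other. The half must cross that guide. These crossings cost at least $C_0$ in total. A half that keeps to one track, changing sides only on rungs, crosses the other guide exactly once on each common subpath.

A spin has one item on each track, so its two lanes take opposite tracks. Label the spin by the track of its red lane. Suppose that an equal connection is violated. Then its lane changes sides along the connection and pays for crossing its own guide, since it has no free rung there.

For an unequal connection, consider the first fence below the upper spin. The twin arc there has just two items, so the twins take opposite tracks. If neither pays to change sides, the two spins have different labels. Different connections involve disjoint parts of the guides. Hence $c^5$ is at least $C_0$ plus the frustration.

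Conversely, take any labelling, and send each lane over the prescribed track at each of its spins. Keep twins on opposite tracks wherever they travel together. Every arc with an even number of items then has half of its lanes on each track. Each violated connection needs one change of side, made on an active link at cost 1. Every other change can be made on a free rung. □

### 5.2. Wiring a cell

Call a cell *good* if $|i|\le r$, if $\alpha$ and $\beta$ are even and within $r/20$ of $r/2$, and if $j$ is within $r/8$ of either $r/4$ or $3r/4$. In these two cases it is a *left* or a *right* cell. For all such coordinates the cell exists, and it has a red branch for every even index $\ell\in[0,r)$. Number its blue branches $k=1,\dots,2r$ from left to right.

A *terminal* is the top or bottom end of a branch. We consider sets of terminals in which:

- red terminals have indices in $[r/3,2r/3]$, and are all top ends or all bottom ends;
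- blue top terminals have $k\le r/2$, and blue bottom terminals have $k>3r/2$.

**Lemma 4.** *There is a constant $\delta>0$ with the following property. Let at most $\delta r/\Lambda$ such terminals of a good cell be divided into groups of size at most three. One can choose spins and type (i) connections in the cell so that each top (bottom) terminal has a spin on the first (last) barrier. The connections form one tree for each group, containing the spins of its terminals.*

**Proof.** Write a spin as $(\ell,k)$. On each barrier, the spins will form a list that increases in both coordinates.

Take *fresh* blue branches from $(r/2,3r/2]$, each batch to the right of the previous ones. Take fresh red branches from $[0,r/4)$ if the red terminals are top ends, and from $(3r/4,r)$ otherwise, each batch to the left of the previous ones. For small $\delta$, the supply suffices for $\Lambda$ barriers.

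We pass from one barrier to the next by one of two operations. Each new spin is connected to its parents along the branch that they share.

- *Partition.* Give each spin $(\ell,k)$ a child $(\ell',k)$ with $\ell'$ fresh, or a child $(\ell,k')$ with $k'$ fresh, or both, or neither. Fresh branches are assigned in increasing order. The children of the first kind then precede those of the second.
- *Merge.* Divide the list into consecutive parts $L_0,L_1,L_2$ with $|L_1|=|L_2|$. Spins of $L_0$ get children of the first kind. If $(\ell_1,k_1)$ and $(\ell_2,k_2)$ occupy the same position in $L_1$ and $L_2$, they get the common child $(\ell_1,k_2)$.

Both operations keep the list increasing. By radix sorting, $\log_2 r$ partitions realise any permutation of it.

Give each group without a top terminal an unused blue branch with $k\le r/2$, as a dummy. On the first barrier, pair the dummies and top terminals with fresh branches of the other colour. Two rounds of sorting and merging leave one spin per group. Two partitions then produce one spin per bottom terminal. Sort again, and make a last partition in which the branches of the bottom terminals serve as the fresh ones. This uses $\Lambda$ barriers in all.

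It remains to draw the red branches. We need the position of red branch $\ell$ at barrier $d$ to increase strictly in both $\ell$ and $d$, and to coincide with blue branch $k$ exactly at the spins $(\ell,k)$.

Let $(\ell,k)$ and $(\ell',k')$ be distinct spins on barriers $d\le d'$, with $\ell\le\ell'$. The second has an ancestor $(\ell^*,k^*)$ on barrier $d$, possibly itself, with $\ell^*\ge\ell'$ and $k^*\le k'$. If $d<d'$, one of these inequalities is strict. Since the list on barrier $d$ is increasing, $k<k'$ follows. The prescribed positions thus form a strictly increasing partial function of $(d,\ell)$, and any such function extends to a total one in general position. □

### 5.3. Routing between cells

A *hop* is the passage of a lane from one cell to its next. The red lane with index $\ell$ in cell $(i,j,\alpha,\beta)$ has step $(2r-\alpha)r+\ell-\beta$. If $j<\alpha$ and $0\le2\ell-\beta<r$, its next cell is therefore
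$$(i+1,\ j+r-\alpha,\ \alpha,\ \ell), \tag{3}$$
where it has index $2\ell-\beta$.

Consequently, the left cells $(i,j,\alpha,\cdot)$ and the right cells $(i+1,j+r-\alpha,\alpha,\cdot)$ are joined by red hops in a complete bipartite graph. We call this graph a *cluster*. Its hops use distinct branches, with indices in $[r/3,2r/3]$. A *red move* goes between any two cells of a cluster.

If $0\le2\beta-\alpha<r$, all the blue lanes of cell $(i,j,\alpha,\beta)$ go next to
$$(i+o_{j+1}-o_j,\ j+1,\ \beta,\ 2\beta-\alpha). \tag{4}$$
A *blue move* goes between these two cells, in either direction.

We use the centred coordinates $\bar\alpha=\alpha-r/2$ and $\bar\beta=\beta-r/2$, and $\bar j=j-r/4$ or $j-3r/4$ for left or right cells. A *home* cell is a left cell for which $i,\bar j,\bar\alpha,\bar\beta$ are all even and of absolute value at most $\epsilon r$. Here $\epsilon$ is a constant small enough that all cells used below lie in clusters. There are $\Theta(r^4)$ home cells.

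**Lemma 5.** *Given a multigraph of maximum degree $k$ on the home cells, one can replace its edges by walks of red and blue moves, in polynomial time. Each walk contains a blue move, and together the walks visit each cell $O(k)$ times.*

**Proof.** Call a set of requests $u\to u'$ *light* if each cell is the origin of at most $k$ of them and the destination of at most $k$. We first route light sets that change just one coordinate.

Requests changing only $\beta$ are red moves. For each other coordinate, we give an injective map $f$ and use the walks $u\to f(u)\to f(u')\to u'$. Each of the three stages is a light set of a kind already handled.

- *Changing $\alpha$.* Let $f$ be the blue move (4). Then $f(u)$ and $f(u')$ differ only in $\beta$.
- *Changing $j$ by an even amount, in left cells.* Replace $\bar\alpha$ by $2\lfloor\bar j/2\rfloor-\bar\alpha$, and then make the red move (3) with $\ell=\beta$. The image is the right cell with centred coordinates $(i+1,\ \bar\alpha+(\bar j\bmod2),\ 2\lfloor\bar j/2\rfloor-\bar\alpha,\ \bar\beta)$. So $f(u)$ and $f(u')$ differ only in $\alpha$.
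- *Changing $i$, in home cells.* Replace $\bar j$ by $\bar j-i$, and then make the blue move (4). For even $j$ we have $o_{j+1}-o_j=\bar j$. The image is thus $(\bar j,\ \bar j-i+1,\ \bar\beta,\ 2\bar\beta-\bar\alpha)$. So $f(u)$ and $f(u')$ differ only in $j$, by an even amount.

The coordinates are combined by the classical three-stage argument [17]. Take a light set of requests $(x,y)\to(x',y')$ in a product $X\times Y$. The bipartite multigraph with an edge $xx'$ for each request has maximum degree at most $k|Y|$. By König's edge-colouring theorem, we can colour its edges with the elements $c\in Y$ so that each colour occurs at most $k$ times at each vertex. The stages
$$(x,y)\to(x,c)\to(x',c)\to(x',y')$$
are then light. Applying this recursively gives a bounded number of single-coordinate stages. We carry out every stage for every request, even a trivial one, so each walk contains a blue move. □

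Next we turn moves into hops. Suppose that each cell is an end of at most $k'$ moves, where $k'=o(r)$.

Give each blue move its own twins, taken from the rightmost quarter of the branches of the cell in the lower-numbered column. In the other cell, these twins lie in the leftmost quarter.

Discard red moves from a cell to itself. Replace the others, one at a time, by paths of two or three unused hops in their cluster. Do not use a cell as an interior cell more than $8k'$ times.

To see that this is possible, let the cluster have $\sigma=\Theta(r)$ cells on each side. It has at most $\sigma k'$ moves, and each path has at most one interior cell on each side. So at most $\sigma/8$ cells on a side are exhausted. Moreover, no cell meets more than $17k'$ used hops. A suitable path therefore always exists.

### 5.4. Completing the reduction

Take a 3-CNF formula with $m$ clauses. We apply the standard reduction to not-all-equal satisfiability. Replace each clause $(l_1\vee l_2\vee l_3)$ by the triples $(l_1,l_2,w)$ and $(\neg w,l_3,z)$, where $w$ is a new variable and $z$ is common to all clauses. The formula is satisfiable if and only if some assignment makes no triple constant.

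Form a signed graph $\Gamma$ as follows. Each triple gives a triangle of unequal edges. Each variable gives a path of equal edges, with one node for each occurrence. Join this node to the corresponding corner of a triangle, by an equal edge for a positive literal and an unequal edge for a negative one.

The graph $\Gamma$ has $12m$ nodes and maximum degree three. Every labelling violates an edge of each triangle. So its frustration is at least $2m$, with equality if and only if the formula is satisfiable.

Choose $r$ with $r^5/\log r=\Theta(m)$, large enough that the nodes of $\Gamma$ fit into the home cells with at most $\delta' r/\Lambda$ in each. Here $\delta'$ is a sufficiently small constant. By Section 5.3, the edges of $\Gamma$ can be represented by walks that use distinct red hops and distinct hops of twins, with at most $\delta r/\Lambda$ hop ends in any cell.

These hop ends are terminals of the kind required in Section 5.2. Form one group for each node of $\Gamma$, and one for each passage of a walk through a cell. Apply Lemma 4 in every good cell, and select the hops of the walks as further connections. For each unequal edge of $\Gamma$, make one blue hop on its walk an unequal connection. Make all other connections equal.

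The resulting graph $F$ arises from $\Gamma$ by subdividing edges and attaching trees. A subdivided edge contains one unequal connection if the original edge was unequal, and none otherwise. Hence $F$ and $\Gamma$ have the same frustration.

Finally, we convert the cost vectors to numbers. Parallel edges can be avoided by inserting non-required edges with zero cost vector in series. Give each edge the cost
$$1+\sum_{t=1}^5M^{6-t}c^t.$$
Every cost vector is lexicographically non-negative, so this cost is positive for large $M$. An optimal solution has at most $n$ routes, each traversing an edge at most twice. A polynomially large $M$ therefore makes every optimal solution lexicographically optimal, with the added ones totalling less than $M$. Since $n=O(r^6\log r)$, Proposition 2 gives the following result.

**Theorem 2.** *From a 3-CNF formula with $m$ clauses, one can construct in polynomial time an integer $C$ and a CARP instance whose optimal cost is at most $C$ if and only if the formula is satisfiable. The instance is planar, and has $n=O(m^{6/5}\log^{11/5}m)$ edges, unit demands and polynomially bounded integer costs.*

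*Consequently, for $0<\varepsilon<5/6$, a $2^{O(n^{5/6-\varepsilon})}$ algorithm for the planar CARP with unit demands would solve 3-SAT in $2^{O(m^{1-\varepsilon})}$ time, contradicting the Satisfiability Hypothesis.*

## 6. Concluding remarks

Planarity makes the CARP with bounded demands provably easier to solve than a search over all subsets of the required edges. Under the Satisfiability Hypothesis, the best possible exponent is $5/6$, rather than the $1/2$ familiar from the planar TSP. These are worst-case results, and we make no claim about practical running times.

Both theorems carry over to the CVRP on planar graphs. For Theorem 1, represent each customer by a pendant required edge. For Theorem 2, double $Q$ and all loads, and represent an item of load $k\ge2$ by a path with $k$ unit customers in its interior and $c^1=1$ on each edge. One traversal of this path costs $k+1$, while any other way of visiting its customers costs more. The rest of the proof is unchanged.

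Several questions remain. First, our hard instances have $Q\approx n^{1/3}$, and we do not know whether the first bound in Theorem 1 is tight for other capacities. Second, they have non-required edges and very unequal costs, so the exponent might be smaller when all edges are required or all costs are equal. Third, real networks have bridges, where routes cross without meeting, and Lemma 1 does not cover them. Finally, the exchange in the proof of Lemma 1 might serve as a symmetry-breaking rule in branch-cut-and-price algorithms that work on the sparse graph.

## References

[1] Golden BL, Wong RT. Capacitated arc routing problems. Networks 1981;11:305–15.

[2] Letchford AN, Oukil A. Exploiting sparsity in pricing routines for the capacitated arc routing problem. Computers & Operations Research 2009;36:2320–7.

[3] Longo H, Poggi de Aragão M, Uchoa E. Solving capacitated arc routing problems using a transformation to the CVRP. Computers & Operations Research 2006;33:1823–37.

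[4] Bode C, Irnich S. Cut-first branch-and-price-second for the capacitated arc-routing problem. Operations Research 2012;60:1167–82.

[5] Mai T. Exact capacitated vehicle routing in base-two exponential time. arXiv:2611.40742, 2026.

[6] Lipton RJ, Tarjan RE. A separator theorem for planar graphs. SIAM Journal on Applied Mathematics 1979;36:177–89.

[7] Dorn F, Penninkx E, Bodlaender HL, Fomin FV. Efficient exact algorithms on planar graphs: exploiting sphere cut decompositions. Algorithmica 2010;58:790–810.

[8] Klein PN, Marx D. A subexponential parameterized algorithm for subset TSP on planar graphs. In: Proceedings of SODA, 2014.

[9] Becker A, Klein PN, Saulpic D. A quasi-polynomial-time approximation scheme for vehicle routing on planar and bounded-genus graphs. In: Proceedings of ESA, 2017.

[10] Döring M, et al. Parameterized complexity of vehicle routing. arXiv:2509.10361, 2025.

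[11] OpenAI. The exponential time hypothesis is false. Preprint, October 2026.

[12] Stearns RE, Hunt HB III. Power indices and easier hard problems. Mathematical Systems Theory 1990;23:209–25.

[13] MIT Hardness Group, Brunner J, Demaine ED, Frei F, Gomez T, Hecher M, Li J, Lynch J. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[14] Molter H. Running-time lower bounds under FPT ≠ W[1]. arXiv:2611.26080, 2026.

[15] Djidjev HN, Vrťo I. Crossing numbers and cutwidths. Journal of Graph Algorithms and Applications 2003;7:245–51.

[16] Coppersmith D, Elkin M. Sparse sourcewise and pairwise distance preservers. SIAM Journal on Discrete Mathematics 2006;20:463–501.

[17] Beneš VE. Mathematical theory of connecting networks and telephone traffic. New York: Academic Press; 1965.
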